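# The Sample Complexity of Learning Elastic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace elastic cost concentrates the displacements of a Monge map on a $p$-dimensional subspace of $\mathbb R^d$. Klein et al. (2024) proposed to learn that subspace from two point clouds, and tested the idea on ground-truth maps generated by concave potentials. We determine how many independent samples this task requires. *(i)* For a Gaussian source and an unknown $m$-strongly concave, $L$-smooth potential, the answer is $d^{k/2}$ up to logarithms, where

$$k=\max\{2,\lfloor\kappa\rfloor\},\qquad \kappa=\tfrac14\Big(\sqrt{(L+2)(m+2)}-\sqrt{Lm}\Big)^2,$$

provided $\kappa\notin\{3,4,\dots\}$. The lower bound holds for all estimators. The upper bound is attained in polynomial time by a spectral method that returns $O(p)$ directions, and at least $2p$ directions are necessary. *(ii)* The method extends to unknown sources satisfying a Poincaré inequality, and to general Lipschitz maps. *(iii)* In contrast, minimizing the empirical transport loss can return a subspace nearly orthogonal to the truth, for sample sizes as large as $e^{o(d)}$.

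## 1 Introduction

Optimal transport (OT) is often used to relate two populations whose members cannot be paired, such as cells measured before and after a treatment. The resulting map depends on a cost. *Elastic* costs add a regularizer to the squared Euclidean distance, and thereby prescribe a structure for the displacements (Cuturi et al., 2023). Klein et al. (2024) introduced a regularizer that favors displacements in a subspace $U$, a loss to learn $U$, and a generator of ground-truth maps on which to test that loss. We ask when $U$ can be learned from unpaired data in high dimension.

**Obstacles to learning a cost.** Estimating an OT map suffers from the curse of dimensionality (Hütter and Rigollet, 2021), so a method that estimates a coupling first may inherit that curse. Inverse OT and related methods assume that a coupling, or some displacements, are observed (Peyré et al., 2026; Naumann et al., 2026). Other methods optimize the cost and the transport jointly (Sebbouh et al., 2023; Howard et al., 2024). To our knowledge, no sample complexity is known for recovering an elastic cost from its two marginals. In the recovery experiment of Klein et al. (2024, §6.2), the target cloud is the image of the source cloud itself. Independent clouds turn out to behave very differently.

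**Hidden subspaces and moments.** If all displacements lie in $U$, the two measures have the same marginal on $U^\perp$. Finding such a marginal is the aim of stationary subspace analysis (von Bünau et al., 2009), and Király et al. (2012) recast it as the vanishing of cumulant differences on a subspace. We start from that viewpoint. We also use tensor unfolding (Montanari and Richard, 2014) and products of independent moment estimates, which are familiar from independent component analysis and multi-index models (Auddy and Yuan, 2023; Damian et al., 2025). The difficulty here is that the displacement is an unknown function of *all* $d$ coordinates, so the relevant tensors need not have low-rank unfoldings.

**Contributions.**

- We show in §3 that, on independent samples of subexponential size, the true subspace can be the global *maximum* of the expected elastic costs loss.
- We introduce in §4 a polynomial-time estimator based on cumulant differences. For an unknown Poincaré source it needs about $d^{k/2}$ samples, where $k$ is the order at which cumulants detect $U$. For a Gaussian source and bounded displacements, it makes the population loss small without any identifiability assumption.
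- Our main result, Theorem 3 in §5, concerns the ground-truth maps of Klein et al. We prove that a concave potential cannot hide $U$ beyond the order $\max\{2,\lfloor\kappa\rfloor\}$, and we construct potentials on which no estimator improves the resulting exponent.

## 2 Background: Subspace Costs and Ground-Truth Maps

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c,C>0$ may change from line to line.

**Subspace costs.** Let $A\in\mathbb R^{p\times d}$ have orthonormal rows spanning $U$. Set $V=U^\perp$, $P=A^\top A$ and $P^\perp=I-P$. The cost and its associated proximal operator are

$$h(z)=\tfrac12\|z\|^2+\tfrac\gamma2\|P^\perp z\|^2,\qquad \Lambda=P+\lambda P^\perp,\qquad \lambda=\frac1{1+\gamma}.$$

We allow $\gamma=\infty$, which constrains $z$ to $U$.

**Ground-truth maps.** Given a concave potential $g=-G$, the map $T(x)=\arg\min_y\, h(x-y)+G(y)$ is $h$-optimal from $\mu$ to $\nu=T_\sharp\mu$ (Klein et al., 2024, Propositions 1 and 2). The point $y=T(x)$ is the unique solution of

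$$x=y+\Lambda\nabla G(y).\tag{1}$$

Fix $0<m<L$. An *instance* consists of a subspace $U$ and a function $G\in C^2$ with $mI\preceq\nabla^2G\preceq LI$, the source being $\mu=N(0,I_d)$. The parameter $m$ measures the signal, since $G=0$ would give $\nu=\mu$. With $H=\nabla^2G(T(x))$, the inverse function theorem gives

$$\operatorname{Jac}T(x)=(I+\Lambda H)^{-1}=I-\Lambda(H^{-1}+\Lambda)^{-1}.\tag{2}$$

Since $0\preceq(H^{-1}+\Lambda)^{-1}\preceq LI$, the displacement $z=\mathrm{Id}-T$ is $L$-Lipschitz, and $P^\perp z$ is $\lambda L$-Lipschitz.

**The learning task.** We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with $n$ even. Following Klein et al., an estimator returns a subspace $\hat U$ of dimension $\hat p$, with $p\le\hat p<d$, that should contain $U$. Its error is

$$\operatorname{err}(\hat U)=\max_{a\in U,\,\|a\|=1}\operatorname{dist}(a,\hat U)^2=\max_{w\perp\hat U,\,\|w\|=1}\|Pw\|^2.$$

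This dominates their averaged squared residual, and equals it when $p=1$.

**Cumulants.** The cumulant tensors of a random vector $Z$ are the symmetric tensors defined by

$$\log\mathbb Ee^{\langle\xi,Z\rangle}=\sum_{j\ge1}\frac1{j!}\langle K_j(Z),\xi^{\otimes j}\rangle .$$

The joint cumulant $\operatorname{cum}(Z_1,\dots,Z_j)$ is multilinear, and equals $K_j(Z)$ when all its arguments are $Z$.

For a $j$-tensor $B$, we write $B[w]$ for the contraction of its first slot with $w$, and $B[a^i]$ for the contraction of $i$ slots with $a$. The notation $B|_V$ restricts all free slots to $V$. The unfolding $\operatorname{mat}B$ is the $d\times d^{j-1}$ matrix with rows $B[e_1],\dots,B[e_d]$.

A random vector $Z$, or its law, is *$\rho$-Poincaré* if $\operatorname{Var}f(Z)\le\rho^2\,\mathbb E\|\nabla f(Z)\|^2$ for locally Lipschitz $f$. Such a vector has exponential tails. The standard Gaussian is $1$-Poincaré.

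## 3 On the Elastic Costs Loss with Independent Samples

Let $B\in\mathbb R^{\hat p\times d}$ have orthonormal rows, and set $B^\perp=I-B^\top B$. Let $\pi_B$ be the entropic OT coupling of the empirical measures $\mu_n,\nu_n$, with regularization $\varepsilon$, for the subspace cost with parameters $(B,\hat\gamma)$. The loss of Klein et al. and its limit as $\hat\gamma\to\infty$ are

$$\mathcal L(B)=\tfrac12\int\|B^\perp(x-y)\|^2\,d\pi_B,\qquad \mathcal L_\infty(B)=\tfrac12W_2^2(B^\perp_\sharp\mu_n,B^\perp_\sharp\nu_n).$$

Consider the simplest instance, $G(y)=\frac t2\|y\|^2$ with $\gamma=\infty$. Its target is $\nu=N(0,I-\theta P)$, where $\theta=1-(1+t)^{-2}$.

**Proposition 1.** *On this instance, let $2\hat p\le d\le n$.*

*(a) If $n<e^{d/16}$, then $\mathbb E\mathcal L_\infty(B)$ is maximal exactly when the row span of $B$ contains $U$.*

*(b) Every minimizer $\hat B$ of $\mathcal L$ satisfies, with a universal constant $C$,*

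$$\frac1p\,\mathbb E\|\hat BA^\top\|^2\le C\sqrt{\frac{\log n}d}+\frac{C\hat p}{\theta p}\Big(d\sqrt{\frac{\log n}n}+\frac{1+\varepsilon\log n}{\hat\gamma}\Big).$$

*Proof.* Let $q=d-\hat p$ and $e(B)=p-\|BA^\top\|^2$. On the range of $B^\perp$, the projected target has covariance eigenvalues $\sigma_i^2\le1$, with $\sum_i(1-\sigma_i^2)=\theta e(B)$. Hence

$$\mathbb E\mathcal L_\infty(B)=q-\tfrac\theta2e(B)-\Phi(\sigma),\qquad \Phi(\sigma)=\mathbb E\max_{\pi\in S_n}\frac1n\sum_i\langle\xi_i,\operatorname{diag}(\sigma)\xi'_{\pi(i)}\rangle,$$

where the $\xi_i,\xi'_i$ are independent standard Gaussians in $\mathbb R^q$.

The function $\Phi$ is convex, positively homogeneous, and invariant under permutations and sign changes. It follows that $\Phi(\mathbf 1)\frac1q\sum_i\sigma_i\le\Phi(\sigma)\le\Phi(\mathbf 1)$. Moreover, $\Phi(\mathbf 1)\le\mathbb E\max_j\langle\xi_1,\xi_j'\rangle\le\sqrt{2q\log n}$. Using $1-\sigma_i\le1-\sigma_i^2$, we obtain

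$$\mathbb E\mathcal L_\infty(B)=q-\Phi(\mathbf 1)-\theta e(B)\big(\tfrac12-r_B\big),\qquad 0\le r_B\le2\sqrt{\log n/d}.\tag{3}$$

This proves (a).

For (b), note that $W(B)=\sqrt{2\mathcal L_\infty(B)}$ is $\sqrt{2/n}$-Lipschitz in the underlying standard Gaussian variables. Let $Z^2=\frac2n\sum_i(\|x_i\|^2+\|y_i\|^2)$, so that $\mathbb EZ^2\le4d$. Then $W\le Z$, and $W$ is $2Z$-Lipschitz in $B$ for the operator norm. Gaussian concentration on a $1/n$-net of size at most $(3n)^{\hat pd}$ gives $\mathbb E\sup_B|W-\mathbb EW|^2\le C\hat pd\log n/n$. By Cauchy–Schwarz,

$$\mathbb E\sup_B|\mathcal L_\infty-\mathbb E\mathcal L_\infty|\le Cd\sqrt{\hat p\log n/n}.$$

The entropies of two couplings of $\mu_n,\nu_n$ differ by at most $\log n$. Comparing $\pi_B$ with a coupling that attains $\mathcal L_\infty(B)$ therefore gives

$$0\le\mathcal L(B)-\mathcal L_\infty(B)\le\frac{\hat p\,(\|\hat\Sigma_\mu\|_{\rm op}+\|\hat\Sigma_\nu\|_{\rm op})+\varepsilon\log n}{1+\hat\gamma}.$$

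Here $\hat\Sigma_\mu,\hat\Sigma_\nu$ are the empirical second moment matrices, whose expected norms are bounded because $n\ge d$. Choose $B_0$ with $B_0A^\top=0$. Inserting these two estimates and (3) in $\mathcal L(\hat B)\le\mathcal L(B_0)$ proves (b). ∎

Suppose that $\hat p/p$ is bounded, $d^3\le n\le e^{o(d)}$ and $\hat\gamma\gg1+\varepsilon\log n$. The learned subspace is then asymptotically orthogonal to $U$. The matching creates little correlation per coordinate, so the loss selects directions of large variance, whereas $T$ reduces the variance along $U$.

## 4 A Spectral Estimator to Learn Subspace Costs

Fix $k\ge2$ and set

$$\Delta_j=K_j(\nu)-K_j(\mu),\qquad D=[\operatorname{mat}\Delta_2,\dots,\operatorname{mat}\Delta_k].$$

**Definition 1 (Cumulant estimator of order $k$).** Split both samples into two halves. Let $\hat D_1,\hat D_2$ be the matrices $D$ computed from the empirical measures of the first halves and of the second halves. Return the span $\hat U$ of eigenvectors for the $\hat p$ largest eigenvalues of

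$$\hat M=\tfrac12\big(\hat D_1\hat D_2^\top+\hat D_2\hat D_1^\top\big).$$

This takes $O_k(nd^k+d^{k+1})$ operations and one $d\times d$ eigendecomposition. It requires no knowledge of $\mu$, $g$ or $\gamma$.

**Definition 2 (Visibility).** Let $1\le r\le k$ and $0<\delta\le1$. The subspace $U$ is *$(k,r,\delta)$-visible* if, for every unit $a\in U$, there are $2\le j\le k$ and $1\le i\le\min\{r,j\}$ with $\big\|\Delta_j[a^i]|_V\big\|\ge\delta$.

When all displacements lie in $U$, this is a quantitative form of minimality. Indeed, suppose that $U$ is not visible for any parameters. Compactness gives a unit $a\in U$ such that every $\Delta_j$, $j\ge2$, vanishes on $V\oplus\mathbb Ra$. If the measures have exponential tails, their centered marginals on that space coincide. The centered measures can then be coupled with displacements in $U\cap a^\perp$.

**Theorem 1.** *Let $\mu$ be $1$-Poincaré and $\nu=(\mathrm{Id}-z)_\sharp\mu$, where $z$ is $L$-Lipschitz and $P^\perp z$ is $\eta$-Lipschitz. If $U$ is $(k,r,\delta)$-visible, the cumulant estimator of order $k$ satisfies*

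$$\mathbb E\big[\operatorname{err}(\hat U)^{r/2}\big]\le\frac{C}{\delta}\bigg(\sqrt{\frac p{\hat p}}+\eta+\log^{k+1}(nd)\sqrt{\frac{d^{k/2}}n}\bigg),$$

*where $C$ depends only on $k$ and $L$.*

Without visibility, $U$ may be impossible to identify. For a Gaussian source, the estimator still makes the population version of $\mathcal L_\infty$ small.

**Theorem 2.** *Let $\mu=N(0,I_d)$ and $\nu=(\mathrm{Id}-z)_\sharp\mu$, where $z:\mathbb R^d\to U$ is centered, $L$-Lipschitz and bounded by $L$. For every $\alpha>0$ there are $k,\hat p,C$, depending only on $(p,L,\alpha)$, with the following property. If $d>\hat p$ and $n\ge Cd^{k/2}\log^{2k+2}(nd)$, the projector $\Pi$ onto $\hat U^\perp$ satisfies*

$$\mathbb E\,W_2(\Pi_\sharp\mu,\Pi_\sharp\nu)\le\alpha.$$

Both theorems are proved in Appendix A.

## 5 Statistical Limits for Ground-Truth Maps

### 5.1 The Sharp Exponent

Define

$$\kappa=1+\max_{m\le t\le L}\frac{(t-m)(L-t)}{t(t+2)},\qquad k=\max\{2,\lfloor\kappa\rfloor\}.\tag{4}$$

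The maximizer is a positive double root of $\kappa t^2-(L+m+2-2\kappa)t+Lm$. Hence $L+m+2-2\kappa=2\sqrt{\kappa Lm}$, which gives the closed form in the abstract.

**Theorem 3.** *There are constants $c,C,d_0$, depending only on $m$ and $L$, such that the following holds.*

*(i) For every instance and every $\gamma\in(0,\infty]$, the cumulant estimator of order $k$ satisfies*

$$\mathbb E\operatorname{err}(\hat U)\le C\bigg(\sqrt{\frac p{\hat p}}+\frac1{1+\gamma}+\log^{k+1}(nd)\sqrt{\frac{d^{k/2}}n}\bigg).$$

*If $k=2$ and $\hat p\ge2p$, the first term can be omitted.*

*(ii) Suppose that $\kappa\notin\{3,4,\dots\}$, $d\ge d_0$, $\hat p\le d/8$ and $n\le c\,d^{k/2}$. For $\gamma=\infty$, every estimator has $\mathbb E\operatorname{err}(\hat U)\ge1/4$ on some instance, even if it knows $\mu,m,L,p$ and $\gamma$. The same holds for all finite $\gamma$ above a threshold that may depend on $d$.*

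Fix a target error below $1/4$. Let $\hat p/p$ and $\gamma_0$ be large enough constants, with $\hat p\le d/8$. Over all instances with $\gamma\ge\gamma_0$, the minimax sample size is then $d^{k/2}$ up to logarithms, whatever the value of $p$. For $m=1$, it is $d$ when $L=10$, $d^{3/2}$ when $L=20$, and $d^2$ when $L=30$.

The exponent comes from a balance of variances. The map contracts $U$, which removes variance. To conceal this, it must restore that variance through a shear depending on the coordinates in $V$. The Hessian bounds limit the gradient of this shear, and hence its Hermite degree.

**Proposition 2.** *There are $\delta,\lambda_0>0$, depending only on $m$ and $L$, such that $U$ is $(k,2,\delta)$-visible in every instance with $\lambda\le\lambda_0$.*

*Proof.* Fix a unit $a\in U$ and let $\phi=\langle a,T\rangle$. By (2), $\nabla\phi=(I+H\Lambda)^{-1}a$, and this vector is within $C\lambda$ of $(I+HP)^{-1}a$. Write the latter as $b+b'$, with $b\in U$ and $b'\in V$. Then

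$$a=b+PHb,\qquad b'=-P^\perp Hb.$$

Let $t=\langle b,Hb\rangle/\|b\|^2\in[m,L]$. Since $\|PHb\|\ge t\|b\|$, we have $1\ge(1+t)^2\|b\|^2$. Since $H^2\preceq(L+m)H-LmI$, we also have

$$\|b'\|^2=\|Hb\|^2-\|PHb\|^2\le(t-m)(L-t)\|b\|^2\le(\kappa-1)\,t(t+2)\|b\|^2\le(\kappa-1)(1-\|b\|^2).$$

Set $c_0=\big(1-\frac{\kappa-1}k\big)\big(1-(1+m)^{-2}\big)$, which is positive because $k>\kappa-1$. We have shown that, everywhere,

$$\|P\nabla\phi\|^2+\tfrac1k\|P^\perp\nabla\phi\|^2\le1-c_0+C\lambda.\tag{5}$$

Let $X\sim\mu$, and expand $\phi(X)$ in orthonormal Hermite polynomials of $(X_U,X_V)$. The expectation of the left side of (5) weights each squared coefficient of bidegree $(i,l)$ by $i+l/k$. This weight is at least one unless $i=0$ and $l<k$. Writing $\mathrm{He}_l$ for the Hermite tensors, we obtain

$$\operatorname{Var}\phi(X)\le1-c_0+C\lambda+\sum_{l=1}^{k-1}\frac1{l!}\big\|\mathbb E[\phi(X)\,\mathrm{He}_l(X_V)]\big\|^2.$$

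The left side equals $1+\Delta_2[a^2]$. By (6) in Appendix A, the tensor on the right is $\operatorname{cum}(\phi(X),X_V,\dots,X_V)$. Replacing each $X_V$ by $T(X)_V$ changes it by at most $C\lambda$, by Lemma 2, and turns it into $\Delta_{l+1}[a]|_V$. If visibility failed at $a$, we would therefore have

$$1-\delta\le1-c_0+C\lambda+2(\delta+C\lambda)^2.$$

This is false when $\delta$ and $\lambda$ are small enough. ∎

Theorem 3(i) follows from Theorem 1 with $r=2$ and $\eta=\lambda L$, the case $\lambda>\lambda_0$ being trivial. The improvement for $k=2$ comes from Lemma 3(a). Part (ii) is proved in Appendix B.

The next result, also proved there, shows that the term $1/(1+\gamma)$ is sharp and that extra directions cannot be avoided.

**Proposition 3.** *Let $\gamma\ge1$ and $\hat p\le d/8$. Even if $\nu$ is known exactly, every estimator has worst-case expected error at least $c/(1+\gamma)$. If $\hat p<2p$, that error is at least $c$. Here $c$ depends only on $m$ and $L$.*

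### 5.2 Comparison with the Spiked Transport Model

In the spiked model of Niles-Weed and Rigollet (2022), the displacement lies in $U$ and depends only on $Px$. With a Gaussian source, finding $U$ is then non-Gaussian component analysis. There, $d^{k/2}$ arises as a *computational* barrier, with $k$ the order of the first non-Gaussian moment (Dudeja and Hsu, 2024).

For elastic costs, the displacement may also depend on $P^\perp x$, even when $\gamma=\infty$. This dependence makes the barrier in Theorem 3 information-theoretic. Up to logarithms, there is no gap between its statistical and computational thresholds.

**Conclusion.** Subspace elastic costs can be learned from unpaired samples in polynomial time, with an exponent determined by the curvature of the potential. Three questions remain open:

- When $\kappa\ge3$ is an integer, our arguments give only the bounds $d^{(\kappa-1)/2}$ and $d^{\kappa/2}$.
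- We have not proved the lower bound for a fixed $\gamma$ independent of $d$.
- For $k\ge3$, we do not know the optimal dependence on $\hat p/p$.

## References

A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

P. von Bünau, F. Meinecke, F. Király, and K.-R. Müller. Finding stationary subspaces in multivariate time series. *Physical Review Letters*, 103, 2009.

M. Cuturi, M. Klein, and P. Ablin. Monge, Bregman and Occam: interpretable optimal transport in high-dimensions with feature-sparse maps. *ICML*, 2023.

A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 52, 2024.

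S. Howard, G. Deligiannidis, P. Rebeschini, and J. Thornton. Differentiable cost-parameterized Monge map estimators. arXiv:2406.08399, 2024.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49, 2021.

F. Király, P. von Bünau, F. Meinecke, D. Blythe, and K.-R. Müller. Algebraic geometric comparison of probability distributions. *JMLR*, 13, 2012.

M. Klein, A.-A. Pooladian, P. Ablin, E. Ndiaye, J. Niles-Weed, and M. Cuturi. Learning elastic costs to shape Monge displacements. *NeurIPS*, 2024. arXiv:2306.11895.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

P. Naumann, J. Kauffmann, K.-R. Müller, and G. Montavon. Reliable modeling of distribution shifts via displacement-reshaped optimal transport. arXiv:2605.04965, 2026.

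J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.

G. Peyré, C. Poon, and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.

O. Sebbouh, M. Cuturi, and G. Peyré. Structured transforms across spaces with cost-regularized optimal transport. arXiv:2311.05788, 2023.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016.

## A Proofs from Section 4

Up to the proof of Theorem 1, constants depend only on $k$ and $L$. Define the Appell tensors $\Psi_j$ of a random vector $Z$ by the formal series

$$\frac{e^{\langle\xi,x\rangle}}{\mathbb Ee^{\langle\xi,Z\rangle}}=\sum_{j\ge0}\frac1{j!}\langle\Psi_j(x),\xi^{\otimes j}\rangle.$$

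For a standard Gaussian, they are the Hermite tensors. Their restrictions to a subspace are the Appell tensors of the corresponding marginal. Comparing coefficients gives, for $j\ge1$ and symmetric $B$,

$$\mathbb E\Psi_j(Z)=0,\qquad \partial_i\langle B,\Psi_j\rangle=j\langle B[e_i],\Psi_{j-1}\rangle,\qquad K_j(Z)[w]=\mathbb E[\langle w,Z\rangle\Psi_{j-1}(Z)].\tag{6}$$

The first lemma iterates the Poincaré inequality along these polynomials, a device also used by Liu and Li (2022).

**Lemma 1.** *If $Z$ is $\rho$-Poincaré and $q\ge2$, then $\|\langle B,\Psi_j(Z)\rangle\|_{L^q}\le j!\,(2q\rho)^j\|B\|$ for every $j$-tensor $B$.*

*Proof.* Let $f$ be a centered polynomial and $q\ge4$ a power of two. The Poincaré inequality for $f^{q/2}$, followed by Hölder's inequality, gives

$$\|f\|_{L^q}^2\le\|f\|_{L^{q/2}}^2+\tfrac14\rho^2q^2\|\nabla f\|_{L^q}^2.$$

Iterating down to $q=2$ and using Minkowski's inequality, we obtain

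$$\|f\|_{L^q}\le q\rho\,\|\nabla f\|_{L^q}\le q\rho\Big(\sum_i\|\partial_if\|_{L^q}^2\Big)^{1/2}.$$

We may take $B$ symmetric. Induction on $j$ using (6) gives the bound $j!(q\rho)^j\|B\|$. For general $q$, round up to a power of two. ∎

**Lemma 2.** *Let $X$ be $1$-Poincaré and $2\le j\le k$. Let $F_1,\dots,F_j$ be maps into Euclidean spaces, with Lipschitz constants $\ell_1,\dots,\ell_j$. If one of them is scalar, then*

$$\|\operatorname{cum}(F_1(X),\dots,F_j(X))\|\le C\ell_1\cdots\ell_j.$$

*Proof.* By symmetry and multilinearity, assume that $F_1$ is scalar and that all $\ell_i=1$. The vector $Z=(F_1(X),\dots,F_j(X))$ is $\sqrt j$-Poincaré. The joint cumulant is a block of $K_j(Z)[e_1]$. By (6), Cauchy–Schwarz and Lemma 1,

$$\langle B,K_j(Z)[e_1]\rangle=\operatorname{Cov}\big(Z_1,\langle B,\Psi_{j-1}(Z)\rangle\big)\le C\|B\|$$

for every $(j-1)$-tensor $B$. ∎

The next two lemmas use the assumptions of Theorem 1 on $\mu$ and $z$. Visibility is needed only where stated.

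**Lemma 3 (Structure of $D$).**

*(a) The $(\hat p+1)$-th singular value satisfies $\sigma_{\hat p+1}(D)\le C(\sqrt{p/\hat p}+\eta)$. If $k=2$ and $\hat p\ge2p$, then $\sigma_{\hat p+1}(D)\le C\eta$.*

*(b) If $U$ is $(k,r,\delta)$-visible, every unit vector $w$ satisfies $\delta\|Pw\|^r\le r\|D^\top w\|+C\eta$.*

*Proof.* Let $X\sim\mu$, and abbreviate $z(X)$ to $z$. Decompose $\Delta_j=B_j+N_j$, where

$$B_j=K_j(X-Pz)-K_j(X),\qquad N_j=K_j(X-z)-K_j(X-Pz).$$

By telescoping, $B_j$ is a sum of $j$ joint cumulants, each with one argument $-Pz$. Expanding that argument in an orthonormal basis of $U$ and applying Lemma 2 gives $\|B_j\|\le C\sqrt p$.

Likewise, each term of $N_j$ has an argument $-P^\perp z$. Contracting the first slot with a unit vector and applying Lemma 2 gives $\|\operatorname{mat}N_j\|_{\rm op}\le C\eta$.

Finally, $B_j|_V=0$, because $X-Pz$ and $X$ have the same projection on $V$. In particular, $B_2$ has rank at most $2p$. Weyl's inequality now gives (a).

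For (b), write $w=\alpha a+v$ with $\alpha=\|Pw\|$, a unit $a\in U$, and $v\in V$. Fix $j$ and set $b_i=\|\Delta_j[a^i]|_V\|$. Restrict the identity

$$\alpha\,\Delta_j[a^{i+1}]=\Delta_j[w][a^i]-\Delta_j[a^i][v]$$

to $V$. For $i=0$, using $B_j|_V=0$, this gives $\alpha b_1\le\|D^\top w\|+C\eta$. For $1\le i<j$, it gives $\alpha b_{i+1}\le\|D^\top w\|+b_i$. By induction, $\alpha^ib_i\le i\|D^\top w\|+C\eta$. Choose $(i,j)$ as in Definition 2, and use $\alpha^r\le\alpha^i$. ∎

**Lemma 4 (Sampling error).** *Let $n\ge d^{k/2}$ and $\omega=\log(nd)$. There is a random variable $\Xi\ge0$ such that*

$$\tfrac12DD^\top-\Xi I\preceq\hat M\preceq\tfrac32DD^\top+\Xi I,\qquad \mathbb E\,\Xi\le C\omega^{2k+2}\frac{d^{k/2}}n.$$

*Proof.* Both $\mu$ and $\nu$ are $(1+L)$-Poincaré, so Lemma 1 applies to their Appell tensors.

*Linearization.* Consider one half-sample from either measure, and let $\bar\Psi_l$ be the average of $\Psi_l$ over it. Its empirical cumulants $\hat K_j$ satisfy the formal identity

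$$\sum_{j\ge1}\frac{\langle\hat K_j-K_j,\xi^{\otimes j}\rangle}{j!}=\log\Big(1+\sum_{l\ge1}\frac{\langle\bar\Psi_l,\xi^{\otimes l}\rangle}{l!}\Big).$$

Thus $\hat K_j-K_j-\bar\Psi_j$ is a fixed linear combination of symmetrized products $\bar\Psi_{l_1}\otimes\dots\otimes\bar\Psi_{l_s}$, with $s\ge2$ and $l_1+\dots+l_s=j$.

By Lemma 1 and the Marcinkiewicz–Zygmund inequality, each entry of $\bar\Psi_l$ has $L^{2k}$ norm at most $C/\sqrt n$. Hence $\|\bar\Psi_l\|$ has $L^{2k}$ norm at most $C\sqrt{d^l/n}$. By Hölder's inequality,

$$E_i:=\hat D_i-D=S_i+R_i,\qquad (\mathbb E\|R_i\|^2)^{1/2}\le Cd^{k/2}/n,\qquad i=1,2.\tag{7}$$

Here $S_i$ is the difference of the target and source averages of $\boldsymbol\Psi=[\operatorname{mat}\Psi_2,\dots,\operatorname{mat}\Psi_k]$, each measure using its own Appell tensors. This matrix has $N\le2d^{k-1}$ columns.

*The linear term.* We use the following inequality (Tropp, 2016). For independent centered $d_1\times d_2$ random matrices $W_l$,

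$$\Big(\mathbb E\Big\|\sum_lW_l\Big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\Big(\mathbb E\max_l\|W_l\|_{\rm op}^2\Big)^{1/2},$$

where $v$ is the larger of $\|\sum_l\mathbb EW_lW_l^\top\|_{\rm op}$ and $\|\sum_l\mathbb EW_l^\top W_l\|_{\rm op}$.

Let $Q$ be a fixed $N\times N'$ matrix with $d\le N'\le N$ and $\|Q\|_{\rm op}\le1$. Let $W_l$ be $\boldsymbol\Psi Q$ evaluated at the $l$-th sample. Lemma 1 gives $\|u^\top W_lu'\|_{L^q}\le Cq^k$ for unit vectors $u,u'$. Taking $q=2$ yields $v\le CnN'$. Taking $q$ of order $\omega$ yields $\mathbb E\max_l\|W_l\|^2\le C\omega^{2k}dN'$. Since $n\ge d$, it follows that

$$(\mathbb E\|S_iQ\|_{\rm op}^2)^{1/2}\le C\omega^{k+1}\sqrt{N'/n}.\tag{8}$$

*The product.* Let $Q$ have $d$ orthonormal columns whose span contains the rows of $D$. For a unit vector $w$,

$$w^\top(\hat M-DD^\top)w=\langle D^\top w,(E_1+E_2)^\top w\rangle+w^\top E_1E_2^\top w.$$

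Its absolute value is at most $\frac12\|D^\top w\|^2+\Xi$, where

$$\Xi=\|E_1Q\|_{\rm op}^2+\|E_2Q\|_{\rm op}^2+\|E_1E_2^\top\|_{\rm op}.$$

The first two terms have the required expectation by (7) and (8). For the third, write

$$E_1E_2^\top=S_1E_2^\top+R_1S_2^\top+R_1R_2^\top.$$

The two halves are independent. Applying (8) conditionally, with $N'=d$, gives

$$\mathbb E\|E_1E_2^\top\|_{\rm op}\le C\omega^{k+1}\sqrt{d/n}\,\big(\mathbb E\|E_2\|_{\rm op}+\mathbb E\|R_1\|\big)+\mathbb E\|R_1\|\,\mathbb E\|R_2\|.$$

Applying (8) to the identity matrix gives $\mathbb E\|S_2\|_{\rm op}\le C\omega^{k+1}\sqrt{d^{k-1}/n}$. Together with (7), this proves the lemma. ∎

**Proof of Theorem 1.** The bound is trivial unless $n\ge d^{k/2}$. For a unit vector $w\perp\hat U$, Lemma 4 and the min-max principle give

$$\tfrac12\|D^\top w\|^2-\Xi\le w^\top\hat Mw\le\tfrac32\sigma_{\hat p+1}(D)^2+\Xi.$$

Set $\zeta=\max\{\|D^\top w\|:w\perp\hat U,\ \|w\|=1\}$. By Lemma 3(a),

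$$\mathbb E\zeta\le C\Big(\sqrt{p/\hat p}+\eta+\omega^{k+1}\sqrt{d^{k/2}/n}\Big).\tag{9}$$

Lemma 3(b) gives $\delta\operatorname{err}(\hat U)^{r/2}\le r\zeta+C\eta$, and the result follows. ∎

**Proof of Theorem 2.** Inequality (9) holds with $\eta=0$ and does not use visibility. Condition on the data, and let $F=\hat U^\perp$. The tensor $\Delta_j|_F$ vanishes on $F\cap V$, which has codimension at most $p$ in $F$. Expanding in an adapted basis gives $\|\Delta_j|_F\|^2\le kp\zeta^2$ for $2\le j\le k$.

Let $\tau_j$ be the mean of $\mathrm{He}_j$ under $\Pi_\sharp\nu$. The generating series of these tensors is $\exp\big(\sum_{j\ge2}\langle\Delta_j|_F,\xi^{\otimes j}\rangle/j!\big)$. Hence, if $\zeta\le1$, then $\|\tau_j\|\le C_{k,p}\zeta$ for $1\le j\le k$.

To bound the higher orders, let $f$ be a polynomial in the $j$-th Hermite chaos with $\mathbb Ef(X)^2=1$, where $X\sim\mu$. Then $\mathbb E\|\nabla^if(X)\|^2\le j^i$, so Taylor's formula gives

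$$|\mathbb Ef(X-z(X))|\le\sum_i\frac{L^ij^{i/2}}{i!}\le e^{L\sqrt j}.$$

By duality, $\|\tau_j\|^2/j!\le e^{2L\sqrt j}$ for all $j$.

Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}X'$, with $X'$ an independent copy of $X$. Let $\nu_t$ be the law of $\Pi(X_t-e^{-t}z(X))$. This is the Ornstein–Uhlenbeck evolution of $\Pi_\sharp\nu$, so its Hermite moments are $e^{-tj}\tau_j$. The corresponding Hermite series converges in $L^2$, and equals the relative density of $\nu_t$ because their Laplace transforms agree.

Talagrand's (1996) inequality states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian. Since $\mathrm{KL}\le\chi^2$, on the event $\zeta\le1$ we get

$$W_2^2(\nu_t,\Pi_\sharp\mu)\le C_{k,p}\zeta^2+2\sum_{j>k}e^{-2tj+2L\sqrt j}.$$

On the other hand, $X_t-z(X_t)$ has law $\nu$. The Hermite expansion of $z$ gives $\mathbb E\|z(X_t)-z(X)\|^2\le2t\,\mathbb E\|\operatorname{Jac}z\|^2\le2tpL^2$. Therefore

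$$W_2(\nu_t,\Pi_\sharp\nu)\le L(\sqrt{2pt}+t).$$

Choose $t$ small, then $k$ large, and then $\hat p$ and $C$ so large that $\zeta$ is small with high probability, by (9). On the remaining event, use $W_2(\Pi_\sharp\mu,\Pi_\sharp\nu)\le L$. ∎

## B Proofs from Section 5

Constants now depend only on $m$ and $L$. The lower bound hides the contraction behind a random shear. Offsetting a loss of noise variance by a random signal is a standard device in regression (see Kong and Valiant, 2018). Here the shear must come from a potential that satisfies both Hessian bounds everywhere.

Assume $3\le k<\kappa$ and set $\ell=k-1$. By (4), we can choose $t\in(m,L)$ and $\ell'>\ell$ such that

$$\ell'\beta^2<(t-m)(L-t),\qquad \beta^2:=t(t+2).\tag{10}$$

We first work with a one-dimensional subspace of $\mathbb R^{d'}$, with $d'$ large. Write a point as $(y_0,v)\in\mathbb R\times\mathbb R^{d'-1}$, and take $U=\mathbb Re_0$ and $\gamma=\infty$. Select disjoint coordinate blocks $v_1,\dots,v_\ell$ of $v$, each of size $q=\lfloor(d'-1)/\ell\rfloor$. For a tensor $\Gamma\in(\mathbb R^q)^{\otimes\ell}$ with independent $N(0,1)$ entries, define

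$$s(v)=\Big\langle\Gamma,\frac{v_1}{\|v_1\|}\otimes\dots\otimes\frac{v_\ell}{\|v_\ell\|}\Big\rangle,\qquad T^\circ_\Gamma(x_0,v)=\Big(\frac{x_0-\beta s(v)}{1+t},\,v\Big).$$

**Lemma 5 (An admissible potential).** *For large $q$ there are smooth functions $G_\Gamma$, with $mI\preceq\nabla^2G_\Gamma\preceq LI$, whose maps $T_\Gamma$ satisfy*

$$\mathbb P\big(T_\Gamma(X)\ne T^\circ_\Gamma(X)\big)\le Ce^{-cq^{1/4}}.$$

*The probability is over $\Gamma$ and an independent $X\sim N(0,I_{d'})$.*

*Proof.* By a union bound over nets of the $\ell$ unit spheres, $\Gamma$ has norm at most $C\sqrt q$ as a multilinear form, except with probability $e^{-q}$. On the exceptional event, take $G_\Gamma=\frac t2\|\cdot\|^2$. We now work off that event.

Where all $\|v_i\|\ge\sqrt q/2$, the $j$-th derivative of $v_i/\|v_i\|$ has multilinear operator norm at most $Cq^{-j/2}$. In that region,

$$\|\nabla^js\|_{\rm op}\le Cq^{(1-j)/2},\qquad j=1,2,3.\tag{11}$$

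Choose three smooth functions with values in $[0,1]$:

- $\psi_0$ vanishes on $[0,\frac12]$ and equals $1$ on $[\frac34,\infty)$;
- $\psi_1$ equals $1$ on $[0,\frac{\ell+\ell'}2]$ and vanishes on $[\ell',\infty)$;
- $\psi_2$ equals $1$ on $(-\infty,\frac14]$ and vanishes on $[\frac12,\infty)$.

Set $t'=L+m-t$ and define

$$\chi(v)=\psi_1(\|\nabla s(v)\|^2)\prod_{i=1}^\ell\psi_0\Big(\frac{\|v_i\|}{\sqrt q}\Big),\qquad \Theta(a,b)=ab\,\psi_2\Big(\frac{\log(a^2+b^2)}{\log q}\Big),$$

$$G_\Gamma(y_0,v)=\tfrac t2y_0^2+\tfrac{t'}2\|v\|^2+\beta\,\chi(v)\,\Theta(y_0,s(v)).$$

The last term is taken to be zero where a block vanishes, and $\Theta(0,0)=0$. Then $G_\Gamma$ is smooth.

By (11), $\|\nabla\chi\|\le Cq^{-1/2}$ and $\|\nabla^2\chi\|_{\rm op}\le C/q$. Direct differentiation gives

$$|\Theta|\le q^{1/2},\qquad\|\nabla\Theta\|\le Cq^{1/4},\qquad\nabla^2\Theta=\psi_2\begin{pmatrix}0&1\\1&0\end{pmatrix}+O\Big(\frac1{\log q}\Big).$$

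Consequently, uniformly on $\mathbb R^{d'}$ and in operator norm,

$$\nabla^2G_\Gamma=\begin{pmatrix}t&w^\top\\w&t'I\end{pmatrix}+O\Big(\frac1{\log q}\Big),\qquad w=\beta\chi\psi_2\nabla s,\qquad\|w\|^2\le\ell'\beta^2.$$

The eigenvalues of the block matrix are $t'$ and the two roots $x$ of

$$(x-m)(L-x)=(t-m)(L-t)-\|w\|^2.$$

By (10), they lie in a fixed compact subset of $(m,L)$. This proves the Hessian bounds for large $q$.

Now write $X=(x_0,v)$ and $y_0=(x_0-\beta s(v))/(1+t)$. If $\chi(v)=1$ and $y_0^2+s(v)^2<q^{1/4}$, then $(y_0,v)$ solves (1), so the two maps agree at $X$.

Given $v$, each of $s(v)$ and $y_0$ is standard Gaussian, because $1+\beta^2=(1+t)^2$. The second condition therefore fails with probability at most $Ce^{-cq^{1/4}}$. For the first, $\|v_i\|^2$ is chi-squared with $q$ degrees of freedom. Given $v$, the variable $\|v_i\|^2\|\nabla_{v_i}s\|^2$ is chi-squared with $q-1$ degrees of freedom. Their concentration gives $\mathbb P(\chi(v)\ne1)\le Ce^{-cq}$. ∎

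**Lemma 6 (Information in the sample).** *Let $\mathbb Q$ be the law of $(T^\circ_\Gamma(X^1),\dots,T^\circ_\Gamma(X^n))$, where the $X^i$ are independent standard Gaussians and one independent $\Gamma$ is shared by all of them. Then*

$$\mathrm{KL}\big(\mathbb Q\,\|\,N(0,I_{d'})^{\otimes n}\big)\le Cn^2/q^\ell.$$

*Proof.* The vectors $v^1,\dots,v^n$ have the same law under both measures. Given them, the first coordinates under $\mathbb Q$ are centered Gaussian with covariance

$$\Sigma=\frac{I+\beta^2J}{1+\beta^2},\qquad J_{ij}=\prod_{l=1}^\ell\frac{\langle v_l^i,v_l^j\rangle}{\|v_l^i\|\,\|v_l^j\|}.$$

The matrix $J$ is a Gram matrix, so $\Sigma\succeq(1+\beta^2)^{-1}I$. The conditional divergence is therefore

$$\tfrac12\operatorname{tr}(\Sigma-I-\log\Sigma)\le C\|\Sigma-I\|^2.$$

It remains to note that $J_{ii}=1$, and $\mathbb EJ_{ij}^2=q^{-\ell}$ for $i\ne j$. ∎

**Proof of Theorem 3(ii).** Suppose first that $k\ge3$. Since $\kappa$ is not an integer, $k<\kappa$. Take $d'=d-p+1\ge7d/8$.

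We draw a random instance as follows. Draw $\Gamma$, and apply an independent uniform rotation $O$ of $\mathbb R^{d'}$ to the instance of Lemma 5. Its hidden direction $u=Oe_0$ is uniform on the sphere. Add the remaining $p-1$ coordinate directions to $U$, with potential $\frac t2\|\cdot\|^2$ on them. Those coordinates and the source sample are independent of everything else and have known laws, so they carry no information.

Fix an estimator, and let $\mathcal B$ be the event $\operatorname{dist}(u,\hat U)^2\le\frac12$. Consider three joint laws of $O$ and the data:

- under $\mathbb P$, the data come from the random instance;
- under $\mathbb P^\circ$, the map $T_\Gamma$ is replaced by $T^\circ_\Gamma$;
- under $\mathbb P_0$, the target data in $\mathbb R^{d'}$ are standard Gaussian and independent of $O$.

Under $\mathbb P_0$, the estimate $\hat U$ is independent of $u$. The projection of $u$ on $\hat U$ has mean squared norm at most $\hat p/d'\le1/7$. Concentration on the sphere gives $\mathbb P_0(\mathcal B)\le e^{-c_1d}$ for large $d$.

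By rotation invariance, Lemma 6 and $n\le c\,d^{(\ell+1)/2}$,

$$\mathrm{KL}(\mathbb P^\circ\|\mathbb P_0)\le Cn^2/d^\ell\le Cc^2d.$$

The data processing inequality for the indicator of $\mathcal B$ now gives, for small $c$ and large $d$,

$$\mathbb P^\circ(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P^\circ\|\mathbb P_0)+\log2}{c_1d}\le\frac14.$$

By Lemma 5, $\mathbb P$ and $\mathbb P^\circ$ are within $Cne^{-cq^{1/4}}\le1/8$ in total variation. Hence $\mathbb P(\mathcal B)\le3/8$. The error exceeds $1/2$ off $\mathcal B$, so its average over the random instance is at least $5/16$.

If $k=2$, use $G=\frac m2\|\cdot\|^2$ instead, with the same random subspace. The target in $\mathbb R^{d'}$ is $N(0,I-\theta uu^\top)$ for a fixed $\theta\in(0,1)$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le Cn\le Ccd$, and the same argument applies.

Finally, let $\varphi$ be the standard Gaussian density. By (1), the target has density $\varphi(y+\Lambda\nabla G(y))\det(I+\Lambda\nabla^2G(y))$. As $\gamma\to\infty$, it converges pointwise to the density for $\gamma=\infty$. By Scheffé's lemma and dominated convergence, the joint law of $O$ and the data converges in total variation. The average error of every estimator is therefore at least $1/4$ for all sufficiently large $\gamma$. ∎

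**Proof of Proposition 3.** Let $t=(m+L)/2$. Take unit vectors $u\in U$ and $v\in V$. On their plane, let $G$ be the quadratic form with Hessian $H=\begin{pmatrix}t&s\\s&t\end{pmatrix}$, where $s>0$ is small. By (1), the target on that plane is Gaussian with precision matrix

$$(I+\Lambda H)^\top(I+\Lambda H)=\begin{pmatrix}(1+t)^2&0\\0&(1+\lambda t)^2\end{pmatrix}+s\,(1+t+\lambda+\lambda^2t)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(s^2).$$

Since $\lambda\le1/2$, the two leading diagonal entries differ by at least $t$. The top eigenvector $u_0$ therefore makes an angle $\alpha\asymp s$ with $u$. The smaller eigenvalue is $(1+\lambda t)^2+O(s^2)$.

For the first claim, we may assume $\lambda>0$. Take $s=c\sqrt\lambda$ with $c$ small. The smaller eigenvalue is then $(1+\lambda\tilde t)^2$ for some $\tilde t\in[m,L]$. Extend $G$ by $\frac{\tilde t}2\|\cdot\|^2$ on the orthogonal complement of the plane. Let $U_0=(U\cap u^\perp)\oplus\mathbb Ru_0$.

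Every rotation of $U_0^\perp$ preserves $\mu$ and $\nu$, so it produces another instance with the same marginals. Averaging over these rotations gives, for any $\hat U$,

$$\mathbb E\operatorname{dist}(u,\hat U)^2\ge\sin^2\alpha\,\Big(1-\frac{\hat p}{d-p}\Big)\ge c\lambda.$$

For the second claim, use a fixed small $s$ on $p$ orthogonal planes, and the Hessian $tI$ elsewhere. Reflecting each plane across its axis $\mathbb Ru_0$ gives a second instance with the same marginals, with projector $P'$. On the $2p$-dimensional sum of the planes, $P+P'\succeq2\sin^2\alpha\,I$. If $\hat p<2p$, this sum contains a unit vector orthogonal to $\hat U$. The errors on the two instances then add up to at least $2\sin^2\alpha$. ∎
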